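# A cumulant proof of the limit theorem for robust change-point detection in panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dürre and Fried (2016) derived the null distribution of a robust CUSUM test for a panel of $N$ independent, near epoch dependent time series of length $T$. We deduce their limit theorem from a single bound on joint cumulants, which is proved in full. Bounded and unbounded score functions are treated together. The argument also relaxes the condition $N/T\to0$ to $N/T^2\to0$, which cannot be improved.

*Keywords:* panel data, change-point test, cumulants, near epoch dependence

## 1. Introduction

Changes in the location of many parallel time series have been studied at least since Joseph and Wolfson (1992), see for example Bai (2010), Jirak (2015), Cho (2016) and Aston and Kirch (2018). A natural test adds up the squared CUSUM processes of the individual series. Horváth and Hušková (2012) obtained the Gaussian limit of this sum for linear processes when $N/T^2\to0$. Dürre and Fried (2016) made the test robust by transforming the observations. Their Theorem 1 gives the same limit for a broad class of nonlinear and heavy tailed processes when $N/T\to0$.

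Their proof is the only one we know under these assumptions. It starts from a coupling theorem, derives covariance inequalities from it, and then proves moment inequalities by induction, with separate versions for bounded and unbounded variables. The limiting covariance is assembled from nine fourfold sums. Tightness is obtained from a five-term expansion, which is where $N/T\to0$ is needed. The authors leave open why they require more than Horváth and Hušková.

Here we replace these calculations by one inequality for cumulants. Its second order case gives the mean, its fourth order case gives the covariance, and the orders up to eight give normality and tightness. No coupling or induction is needed, and no fourfold sum has to be evaluated. We also centre the statistic at its exact mean before proving tightness. The ratio of $N$ and $T$ then enters only through a deterministic bias of order $\sqrt N/T$.

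The tools are classical. Summability of cumulants is the standing assumption of Brillinger (1981). Bounding a cumulant by cutting at the largest time gap is a known device for mixing sequences, see Doukhan and León (1989). For high-dimensional change-point tests, Wang et al. (2022) impose cumulant conditions across the coordinates. Approximation by windows reaching a third of the way into the gap appears in Borovkova et al. (2001) and in Dürre and Fried (2016). From the latter paper we also keep the final appeal to Lyapunov's theorem and Billingsley's criterion, but we use none of its results.

Section 2 recalls the test statistic, Section 3 states the assumptions and the theorem, and Section 4 sums up. The proof is in the appendix.

## 2. Testing procedure

The observations follow the model
$$
X_{i,t}=\eta_i+\delta_iI_{\{t>t_0\}}+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T.
$$
We work throughout under the null hypothesis that all $\delta_i$ vanish. Given functions $\Psi_i:\mathbb R\to\mathbb R$ and constants $\mu_i\in\mathbb R$, $\sigma_i>0$, put
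$$
Y_{i,t}=\Psi_i\Big(\frac{X_{i,t}-\mu_i}{\sigma_i}\Big),\qquad 
v_i^2=\operatorname{Var}(Y_{i,1})+2\sum_{h=1}^\infty\operatorname{Cov}(Y_{i,1},Y_{i,1+h}).
$$
For $x\in[0,1]$ write $x_T=\lfloor Tx\rfloor/T$. The individual and the panel CUSUM processes are
$$
S_i(x)=\frac1{\sqrt T\,v_i}\Big(\sum_{t=1}^{\lfloor Tx\rfloor}Y_{i,t}-x_T\sum_{t=1}^TY_{i,t}\Big),\qquad
W_{N,T}(x)=\frac1{\sqrt N}\sum_{i=1}^N\big(S_i(x)^2-x_T(1-x_T)\big).
$$
The test rejects for large values of $\sup_x|W_{N,T}(x)|$. Critical values come from the centred Gaussian process $\Gamma$ with
$$
\operatorname{Cov}(\Gamma(x),\Gamma(y))=2x^2(1-y)^2,\qquad 0\le x\le y\le1. \tag{1}
$$
If $B$ is a standard Brownian motion, then $\Gamma(x)=\sqrt2(1-x)^2B\big(x^2/(1-x)^2\big)$ with $\Gamma(1)=0$ is a version with continuous paths.

In Dürre and Fried (2016) the covariance is misprinted as $x^2(1-y^2)$. Already for independent standard normal $Y_{i,t}$ the variance of $W_{N,T}(x)$ equals $2x_T^2(1-x_T)^2$. The correct form (1) can be found, for instance, in Fremdt et al. (2014, Theorem 3.1).

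## 3. Theoretical results

Serial dependence is described by near epoch dependence in probability (P-NED), in the form of Dehling et al. (2017).

**Definition 1.**

i) For $\sigma$-fields $\mathcal A,\mathcal B$ let $\beta(\mathcal A,\mathcal B)=\mathbb E\sup_{M\in\mathcal A}|P(M\mid\mathcal B)-P(M)|$.

ii) A stationary process $(Z_t)_{t\in\mathbb Z}$ is absolutely regular if
$$
\beta_k=\sup_{n\ge1}\beta\big(\sigma(Z_1,\dots,Z_n),\,\sigma(Z_t:t\ge n+k)\big)\to0 .
$$

iii) A stationary process $(\epsilon_t)$ is P-NED on $(Z_t)$ if there are measurable functions $f_k$, constants $a_k\to0$ and a decreasing function $\Phi:(0,\infty)\to(0,\infty)$ such that, for all $t$, $k\ge1$ and $u>0$,
$$
P\big(|\epsilon_t-f_k(Z_{t-k},\dots,Z_{t+k})|>u\big)\le a_k\Phi(u). \tag{2}
$$

The following conditions are those of Dürre and Fried (2016).

**Assumption 1.** The processes $(\epsilon_{i,t})_{t\ge1}$, $i\ge1$, are stationary and mutually independent. The $i$-th is P-NED on an absolutely regular process, with constants $a_{k,i}$ and $\beta_{k,i}$ and error function $\Phi_i\le\Phi$. There are $c_1,c_2>0$ and $b>8$ such that one of the following holds for all $i$ and $k$.

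a) We have $|Y_{i,1}|\le c_1$ almost surely, $\max(a_{k,i},\beta_{k,i})\le c_2(1+k)^{-b}$, and $\int_0^1\Phi(u)\,du<\infty$.

b) For some $a\ge8$ we have $\mathbb E|Y_{i,1}|^a\le c_1$,
$$
a_{k,i}\le c_2(1+k)^{-\frac{ba}{a-7}},\qquad \beta_{k,i}\le c_2(1+k)^{-\frac{ba}{a-8}},
$$
$$
\int_0^1u^{\frac a{a-7}-1}\Phi(u)\,du+\int_1^\infty u^{a-1}\Phi(u)\,du<\infty .
$$
For $a=8$ the second exponent is $-\infty$, which means that $\beta_{k,i}=0$ for $k\ge1$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

*i) the functions $\Psi_i$ have a common Lipschitz constant $L$,*

*ii) $\inf_iv_i>0$ and $\inf_i\sigma_i>0$.*

*Then there is a constant $C$ such that, for all $N$ and $T$,*
$$
\sup_{0\le x\le1}|\mathbb EW_{N,T}(x)|\le C\sqrt N/T. \tag{3}
$$
*Moreover, as $N,T\to\infty$ at arbitrary rates,*
$$
W_{N,T}-\mathbb EW_{N,T}\to\Gamma\quad\text{weakly in }D[0,1]. \tag{4}
$$
*In particular, $W_{N,T}\to\Gamma$ weakly in $D[0,1]$ if $N,T\to\infty$ and $N/T^2\to0$.*

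**Remark 1.**

- Theorem 1 of Dürre and Fried (2016) is the last assertion under the stronger condition $N/T\to0$.
- The condition $N/T^2\to0$ is sharp. Take $Y_{i,t}=\epsilon_{i,t}=(Z_{i,t}+Z_{i,t-1})/2$ with independent standard normal $Z_{i,t}$, so that $v_i=1$. For even $T$ we have $T\,\mathbb ES_i(1/2)^2=\frac12\cdot\frac T4+\frac12\cdot\frac{T-3}4$, and hence $\mathbb EW_{N,T}(1/2)=-3\sqrt N/(8T)$. By (4), convergence to $\Gamma$ along even $T$ forces $N/T^2\to0$.
- As in the original theorem, $v_i$, $\mu_i$ and $\sigma_i$ are not estimated. Dürre and Fried show in separate theorems, under further growth conditions, that estimating them has a negligible effect. We do not revisit those results.

## 4. Summary

The null limit of the robust panel CUSUM process follows from the decay of the cumulants of each series up to order eight. The fluctuations around the mean have the same Gaussian limit however $N$ and $T$ grow. Only the bias restricts $N$, so near epoch dependent errors allow the same range $N/T^2\to0$ as linear ones. Independence between the individuals remains essential to the argument.

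## Appendix A. Proofs

Besides Lyapunov's central limit theorem we use three textbook tools. We write $\|\cdot\|_r$ for the $L^r$ norm.

*Cumulants* (Brillinger, 1981, Section 2.3). For $U=(U_1,\dots,U_p)$ with finite $p$-th moments let $m_J(U)=\mathbb E\prod_{j\in J}U_j$. The joint cumulant is
$$
\kappa(U)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}m_J(U),
$$
where $\pi$ runs through the partitions of $\{1,\dots,p\}$. It is symmetric and multilinear. It vanishes if the coordinates split into two nonempty independent groups. Conversely,
$$
\mathbb E(U_1\cdots U_p)=\sum_\pi\prod_{J\in\pi}\kappa(U_j:j\in J). \tag{A.1}
$$

*Davydov's inequality* (Davydov, 1968; Doukhan, 1994, Section 1.2.2). If $r,s\in(1,\infty]$ and $1/r+1/s<1$, then
$$
|\operatorname{Cov}(U_1,U_2)|\le8\,\beta\big(\sigma(U_1),\sigma(U_2)\big)^{1-1/r-1/s}\,\|U_1\|_r\|U_2\|_s. \tag{A.2}
$$

*Billingsley's criterion* (Billingsley, 1999, Theorem 13.5). Random elements $V_n$ of $D[0,1]$ converge weakly to a continuous process if their finite dimensional distributions converge to those of the process and, for some $C$, all $n$ and all $x\le y\le z$,
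$$
\mathbb E\big[(V_n(y)-V_n(x))^2(V_n(z)-V_n(y))^2\big]\le C(z-x)^2. \tag{A.3}
$$

From now on $C$ is a constant that may change from line to line. It depends only on $\Phi$ and the constants in the hypotheses of Theorem 1, and in particular not on $i$, $N$ or $T$. The two propositions below concern a single individual, so we drop the index $i$ and put
$$
\xi_t=(Y_t-\mathbb EY_1)/v .
$$

**Proposition 1.** *For $2\le p\le8$ and $t_1\le\dots\le t_p$,*
$$
|\kappa(\xi_{t_1},\dots,\xi_{t_p})|\le C(1+t_p-t_1)^{-b}.
$$

*Proof.* Put $a=\infty$ in case a). In both cases $\|\xi_t\|_a\le C$, and we define $q\in[1,8]$ by $1/q+7/a=1$.

Let $t_{\ell+1}-t_\ell$ be the largest gap between consecutive indices, and let $k=\lfloor(t_{\ell+1}-t_\ell)/3\rfloor$. Since $1+t_p-t_1\le21(1+k)$, it suffices to prove the bound $C(1+k)^{-b}$. For $k=0$ this follows from $\|\xi_t\|_8\le C$, so let $k\ge1$.

Define $Y_t'$ like $Y_t$, but with $\epsilon_t$ replaced by $\epsilon_t'=f_k(Z_{t-k},\dots,Z_{t+k})$. In case a), clip $Y_t'$ to $[-c_1,c_1]$. Put $\xi_t'=(Y_t'-\mathbb EY_1)/v$. By i) and ii) we have $|\xi_t-\xi_t'|\le C\Delta$, where $\Delta=\min(1,|\epsilon_t-\epsilon_t'|)$ in case a) and $\Delta=|\epsilon_t-\epsilon_t'|$ in case b).

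Insert (2) into $\mathbb E\Delta^r=\int_0^\infty ru^{r-1}P(\Delta>u)\,du$. The integrability conditions on $\Phi$ give $\mathbb E\Delta^r\le Ca_k$ for $r=q$, and in case b) also for $r=a$, since $q\le a$. Thus in both cases
$$
\|\xi_t-\xi_t'\|_q\le Ca_k^{1/q}\le C(1+k)^{-b},\qquad\|\xi_t'\|_a\le C. \tag{A.4}
$$

Let $U=(\xi_{t_1},\dots,\xi_{t_p})$ and $U'=(\xi'_{t_1},\dots,\xi'_{t_p})$. Let $U''$ be a vector whose first $\ell$ and last $p-\ell$ coordinates form two independent groups, each distributed like the corresponding part of $U'$. Then $\kappa(U'')=0$. We compare the moments $m_J$ of these three vectors, all of which are bounded by $C$.

First exchange the factors of $m_J(U)$ one at a time. Hölder's inequality with $1/q+7/a=1$, together with (A.4), gives
$$
|m_J(U)-m_J(U')|\le C(1+k)^{-b}.
$$

Next, $m_J(U')=m_J(U'')$ if $J$ lies on one side of the gap. Otherwise $J$ has $n_1\ge1$ elements on the left and $n_2\ge1$ on the right, with $n_1+n_2\le8$, and $m_J(U')-m_J(U'')$ is the covariance of the two partial products. These are bounded in $L^{a/n_1}$ and $L^{a/n_2}$. The first is a function of finitely many $Z_s$ with $s\le t_\ell+k$, and the second of $Z_s$ with $s\ge t_{\ell+1}-k\ge t_\ell+2k$. If $a=8$, they are independent and the covariance is zero. If $a>8$, then (A.2) gives
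$$
|m_J(U')-m_J(U'')|\le C\beta_k^{1-8/a}\le C(1+k)^{-b}.
$$

The cumulant is a fixed polynomial in the $m_J$, and polynomials are Lipschitz on bounded sets. Therefore $|\kappa(U)|=|\kappa(U)-\kappa(U'')|\le C(1+k)^{-b}$. ∎

Everything we need about the individual CUSUM process $S$ can now be read off.

**Proposition 2.** *For $x\le y$ in $\{0,1/T,\dots,1\}$,*

*i) $|\operatorname{Cov}(S(x),S(y))-x(1-y)|\le C/T$,*

*ii) $|\operatorname{Cov}(S(x)^2,S(y)^2)-2x^2(1-y)^2|\le C/T$,*

*iii) $\|S(y)-S(x)\|_8\le C\sqrt{y-x}$.*

*Proof.* For a function $u:\mathbb Z\to[-1,1]$ vanishing outside $\{1,\dots,T\}$, write $\xi[u]=\sum_tu(t)\xi_t$. Then
$$
S(x)=T^{-1/2}\xi[w_x],\qquad w_x(t)=I_{\{1\le t\le Tx\}}-xI_{\{1\le t\le T\}}.
$$
Let $2\le p\le8$. For given $t_1$, at most $C(1+r)^6$ tuples $(t_2,\dots,t_p)$ satisfy $\max_j|t_j-t_1|=r$. Since $\sum_r(1+r)^{6-b}<\infty$, Proposition 1 and multilinearity yield
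$$
|\kappa(\xi[u_1],\dots,\xi[u_p])|\le\sum_{t_1}|u_1(t_1)|\sum_{t_2,\dots,t_p}|\kappa(\xi_{t_1},\dots,\xi_{t_p})|\le C\sum_t|u_1(t)|. \tag{A.5}
$$

i) Let $\gamma$ be the autocovariance function of $(\xi_t)$. We have $\sum_{h\in\mathbb Z}\gamma(h)=1$ by the definition of $v$, and $\sum_tw_x(t)w_y(t)=Tx(1-y)$. Hence
$$
T\operatorname{Cov}(S(x),S(y))-Tx(1-y)=\sum_{h\in\mathbb Z}\gamma(h)\sum_tw_x(t)\big(w_y(t+h)-w_y(t)\big).
$$
The inner sum is at most $2|h|$ in absolute value, because $|w_x|\le1$ and $w_y$ has total variation at most $2$. Proposition 1 with $p=2$ gives $\sum_h|h\gamma(h)|\le C$.

ii) As $S$ is centred, (A.1) gives
$$
\operatorname{Cov}(S(x)^2,S(y)^2)=2\operatorname{Cov}(S(x),S(y))^2+\kappa\big(S(x),S(x),S(y),S(y)\big).
$$
By (A.5) the last term is at most $CT/T^2$ in absolute value. Now apply i).

iii) We may assume $n=T(y-x)\ge1$. The function $u=w_y-w_x$ satisfies $|u|\le1$ and $\sum_t|u(t)|\le2n$. By (A.5), the cumulants of $\xi[u]$ of orders $2,\dots,8$ are bounded by $Cn$. The first cumulant is zero, so only partitions with at most four blocks contribute to (A.1) with $p=8$. Thus $\mathbb E\,\xi[u]^8\le Cn^4$, which is the claim. ∎

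The proof of Theorem 1 has three steps: the mean, the finite dimensional distributions, and tightness. Note that $S_i(x)=S_i(x_T)$, so Proposition 2 applies at arbitrary arguments after rounding.

*Step 1 of the proof of Theorem 1.* Proposition 2 i) gives $|\mathbb ES_i(x)^2-x_T(1-x_T)|\le C/T$. Summing over $i$ and dividing by $\sqrt N$ proves (3).

*Step 2 of the proof of Theorem 1.* Write
$$
V=W_{N,T}-\mathbb EW_{N,T}=\frac1{\sqrt N}\sum_{i=1}^NQ_i,\qquad Q_i=S_i^2-\mathbb ES_i^2 .
$$
The processes $Q_i$ are independent and centred. Since $S_i(0)=0$, Proposition 2 iii) gives $\|S_i(x)\|_8\le C$. Hence $\|Q_i(x)\|_4\le C$ and, for $x\le y$,
$$
\|Q_i(y)-Q_i(x)\|_4\le2\,\|S_i(y)-S_i(x)\|_8\,\|S_i(y)+S_i(x)\|_8\le C\sqrt{y_T-x_T}. \tag{A.6}
$$
By independence and Proposition 2 ii), the covariance function of $V$ converges to (1).

A fixed linear combination $\sum_j\lambda_jV(x_j)$ is a sum of $N$ independent centred variables whose fourth moments add up to $O(1/N)$. It therefore converges in law to $\sum_j\lambda_j\Gamma(x_j)$ by Lyapunov's theorem, or by Chebyshev's inequality if the limiting variance is zero. By the Cramér–Wold device, the finite dimensional distributions of $V$ converge to those of $\Gamma$.

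*Step 3 of the proof of Theorem 1.* Independent centred variables $D_1,\dots,D_N$ satisfy
$$
\mathbb E\Big(\sum_iD_i\Big)^4=\sum_i\mathbb ED_i^4+3\sum_{i\ne j}\mathbb ED_i^2\,\mathbb ED_j^2\le3N^2\max_i\mathbb ED_i^4 .
$$
So (A.6) implies $\|V(y)-V(x)\|_4\le C\sqrt{y_T-x_T}$. For $x\le y\le z$, the Cauchy–Schwarz inequality then gives
$$
\mathbb E\big[(V(y)-V(x))^2(V(z)-V(y))^2\big]\le C(y_T-x_T)(z_T-y_T).
$$
If $z-x<1/T$, one of the two factors on the right is zero. Otherwise each is at most $z-x+1/T\le2(z-x)$. This verifies (A.3), and together with Step 2 it proves (4).

Finally, if $N/T^2\to0$, then $\sup_x|W_{N,T}(x)-V(x)|\to0$ by (3). Hence $W_{N,T}$ also converges weakly to $\Gamma$. ∎
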